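\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\bR}{\bar{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tbp}{\textit{TBP}}
\newcommand{\alg}{\texttt{Shape}}
\newcommand{\forecast}{\texttt{Forecast}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\kl}{kl}

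\begin{document}

\title{The Thresholding Bandit Problem under\\ Arbitrary Convex Shape Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise the difficulty of the \emph{Thresholding Bandit Problem} (\tbp) when the vector of the $K$ means lies in an arbitrary known convex subset of $[0,1]^K$, or in a union of $N$ such sets. To the constraint we attach the value $\Gamma(\epsilon)$ of a one-step design problem. We prove that, with budget $T$, the minimax probability of misclassifying an arm at distance at least $\epsilon$ from the threshold lies between $\frac14e^{-T/\Gamma(\epsilon)}$ and $2K\sqrt N e^{-T/(64\Gamma(\epsilon))}$. The sample complexity is therefore $\Gamma(\epsilon)\log(1/\delta)$, up to universal constants, for every such constraint and every $\delta\le 1/(8NK)$. Neither the dimension nor the entropy of the class appears. One algorithm, which solves polynomially many convex programs, attains the bound for all constraints. We then solve the concave \tbp{} on a grid of any fixed dimension $d\ge2$, for all $K$ and $T$ and with exact logarithmic factors. Its minimax regret is of order $\min\{1,((\log K)^{d-1}\log(T)/T)^{2/(d+3)}\}$ for $2\le T\le K$, and of order $\sqrt{K^{(d-1)/(d+1)}\log(K)/T}$ for large $T$.
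\end{abstract}

\section{Introduction}\label{sec:intro}

In the Thresholding Bandit Problem \citep{chen14,locatelli16}, a learner spends $T$ samples on $K$ arms, choosing them sequentially, and then declares for every arm whether its mean is above a threshold $\tau$. Its simple regret is the largest distance to $\tau$ among the arms that it gets wrong.

\citet{cheshire20} showed that prior knowledge of the shape of the means changes this problem considerably. The minimax expected regret is of order $\sqrt{K\log(K)/T}$ with no constraint, $\sqrt{K/T}$ for unimodal means, $\sqrt{\log(K)/T}$ for monotone means and $\sqrt{\log\log(K)/T}$ for concave means. Each rate has its own algorithm, and the three constrained algorithms rely on binary search along a line. The four cases do not tell us which feature of a constraint makes it useful, or what to do with a fifth one. We answer these questions for all constraints that are convex, or unions of a few convex sets.

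\paragraph{Arbitrary convex constraints.}
Most shape constraints in use define convex sets of mean vectors. Examples are monotonicity and concavity in any number of variables, higher order convexity, submodularity, smoothness, bounded variation, linear and additive models, and all intersections of these. Unimodal sequences form a union of $K$ convex sets.

Two general theories cover such classes. The first describes the limit of vanishing error probability through a characteristic time \citep{chernoff59,garivier16,degenne19a}. Its finite time versions have additional terms polynomial in $K$ \citep{degenne19b}, and these can erase the whole benefit of the constraint. The second is the theory of the decision-estimation coefficient \citep{foster21,foster23}. Its upper and lower bounds differ by a factor measuring the cost of estimating the model. For convex classes this factor can be replaced by the logarithm of the number of answers, or of their fractional covering number \citep{foster22,chen24}. In the \tbp{} an answer is a subset of the arms, and all these factors can be as large as $K$.

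We show that for the \tbp{} a logarithmic factor is enough. A worst-case characteristic time $\Gamma(\epsilon)$ satisfies
\[
\Gamma(\epsilon)\log\frac1{4\delta}\ \le\ \text{sample complexity}\ \le\ 1+64\,\Gamma(\epsilon)\log\frac{2K\sqrt N}{\delta}.
\]
Informally, $\Gamma(\epsilon)$ is the cost of \emph{checking} a classification for someone who already knows the means. Under a convex constraint, finding the classification is thus almost as cheap as checking it. Without convexity it can be exponentially more expensive, see Proposition~\ref{prop:nonconvex}.

\paragraph{Concave constraint in dimension $d$.}
The rate $\sqrt{\log\log(K)/T}$ is the most surprising of the four. \citet[Appendix A]{cheshire20} note that such fast rates are particular to dimension one, and give no rate in higher dimension. Related work treats the estimation of a univariate convex function \citep{simchowitz18} and the noiseless approximation of level sets under smoothness assumptions \citep{bachoc21}. Our general theorem turns the question into one about the geometry of a known concave function on a lattice.

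We solve this geometric question with no smoothness or margin assumption. For $d\ge2$, the concave problem at precision $\epsilon$ is as hard, up to constants, as an unstructured problem with $H(\epsilon)$ arms. The explicit number $H(\epsilon)$ is of order $(\log K)^{d-1}\epsilon^{-(d-1)/2}$ at coarse precision and saturates at order $K^{(d-1)/(d+1)}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{c||c|c}
Results & Union of $N$ convex sets & Concave, dimension $d\ge2$\\ \hline\hline
Sample complexity & $\Gamma(\epsilon)\log\frac1\delta$ \quad for $\delta\le\frac1{8NK}$ & $\frac{H(\epsilon)}{\epsilon^2}\log\frac{H(\epsilon)}{\delta}$ \quad for $\delta\le\frac14$
\end{tabular}
\caption{Order of the budget needed to have regret below $\epsilon$ with probability $1-\delta$. The constants are universal on the left and depend on $d,\tau$ on the right. See \eqref{eq:gamma} and \eqref{eq:H} for $\Gamma$ and $H$.}
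\label{tab:results}
\end{table}

\paragraph{Organisation of the paper.}
Table~\ref{tab:results} lists the two characterisations. Section~\ref{sec:prob} fixes the setting. Section~\ref{sec:rates} states the theorems, including those on the expected regret, and compares them with earlier work. Section~\ref{sec:alg} gives the algorithm. The proofs are in the appendices.

\section{Problem formulation}\label{sec:prob}

There are $K\ge2$ arms and a known threshold $\tau\in[0,1]$. Arm $k$ has a distribution $\nu_k$ with mean $\mu_k\in[0,1]$. The arms are $1$-sub-Gaussian, meaning that $\EE_{Y\sim\nu_k}e^{\lambda(Y-\mu_k)}\le e^{\lambda^2/2}$ for all $\lambda\in\R$. This includes all distributions on $[0,1]$. In round $t\le T$ the learner, who may randomise, chooses an arm $k_t$ and receives a fresh sample $Y_t\sim\nu_{k_t}$. It then outputs $\hQ\in\{-,+\}^K$. With $Q_k=+$ if $\mu_k\ge\tau$ and $Q_k=-$ otherwise, the simple regret is
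\[
R_T=\max_{k:\ \hQ_k\ne Q_k}|\mu_k-\tau|,\qquad \max\emptyset=0 .
\]

\paragraph{Shape constraints.}
A constraint is a known set $\cF=\cC_1\cup\dots\cup\cC_N\subset[0,1]^K$, where the $\cC_c$ are nonempty, compact and convex. Let $\cB(\cF)$ be the set of problems whose mean vector lies in $\cF$. We study
\[
P_T^*(\cF,\epsilon)=\inf_\pi\sup_{\nu\in\cB(\cF)}\PP_\nu(R_T\ge\epsilon),
\qquad
\bR_T^*(\cF)=\inf_\pi\sup_{\nu\in\cB(\cF)}\EE_\nu R_T ,
\]
where $\pi$ ranges over strategies. The sample complexity $T^*(\cF,\epsilon,\delta)$ is the least budget for which some strategy has $\PP_\nu(R_T\ge\epsilon)\le\delta$ for all $\nu\in\cB(\cF)$.

\paragraph{Complexity of a constraint.}
For a precision $\epsilon>0$ put
\[
\cF_k^+=\{a\in\cF: a_k\ge\tau+\epsilon\},\qquad \cF_k^-=\{a\in\cF: a_k\le\tau-\epsilon\}.
\]
Then $R_T\ge\epsilon$ if and only if $\mu\in\cF_k^s$ and $\hQ_k=-s$ for some arm $k$ and sign $s$. A \emph{design} is a probability vector $w$ on the arms. Write $\langle x,y\rangle_w=\sum_iw_ix_iy_i$ and $D_w(m,A)=\min_{a\in A}\|a-m\|_w^2$, with $D_w(m,\emptyset)=\infty$. Define
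\begin{equation}\label{eq:gamma}
\frac1{\Gamma(\epsilon)}=\inf_{m\in\conv\cF}\ \max_{w}\ \min_{k\in[K]}\ \Big\{D_w(m,\cF_k^+)+D_w(m,\cF_k^-)\Big\}.
\end{equation}
The design is chosen with knowledge of $m$. For every arm it has to rule out one of the two hypotheses ``clearly above'' and ``clearly below''.

The function $\Gamma$ is nonincreasing, and the uniform design gives $\Gamma(\epsilon)\le K/(2\epsilon^2)$. If for every $k$ one of the sets $\cF_k^\pm$ is empty, then $\Gamma(\epsilon)=0$, no sample is needed, and we read $e^{-T/0}$ as $0$. Otherwise $\Gamma(\epsilon)\ge1/2$. The inverse of $\Gamma$ is the modulus
\[
\omega(T)=\inf\{\epsilon>0:\Gamma(\epsilon)\le T\}.
\]

\paragraph{Concave case in dimension $d$.}
Here the arms are the points of $\cX=\{0,\dots,n\}^d$, so that $K=(n+1)^d$. The class $\cF^{(d)}$ consists of the restrictions to $\cX$ of the concave functions $[0,n]^d\to[0,1]$. It is compact and convex. For $d=1$ it is the class of concave sequences.

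\section{Minimax rates for general and concave constraints}\label{sec:rates}

Our main result is the following. It is proved in Appendix~\ref{app:main}, Propositions~\ref{prop:lo} and~\ref{prop:up}.

\begin{theorem}\label{thm:main}
For every constraint $\cF$, every $\epsilon>0$ and every $T\ge1$,
\[
\frac14\exp\Big(-\frac{T}{\Gamma(\epsilon)}\Big)\ \le\ P_T^*(\cF,\epsilon)\ \le\ 2K\sqrt N\exp\Big(-\frac{T}{64\,\Gamma(\epsilon)}\Big).
\]
The upper bound is achieved by the algorithm \alg{} of Section~\ref{sec:alg}. In particular, for $\delta\le1/(8NK)$ and with universal constants,
\[
T^*(\cF,\epsilon,\delta)\asymp\Gamma(\epsilon)\log(1/\delta).
\]
\end{theorem}

The quantity $\Gamma$ is of a familiar type. It is a worst-case form of the characteristic time for problems with several correct answers \citep{degenne19a}, and a relative of the decision-estimation coefficient and of the modulus of \citet{donoho91}. The lower bound is a standard change of measure. What is new is the upper bound. For a fixed sampling scheme, \citet{goldenshluger15} showed that convex hypotheses can be tested almost optimally by convex programming. Here the sampling scheme is the difficulty, because the right design depends on the unknown means. The results of \citet{foster23} and \citet{chen24} apply to much more general decision problems, but they pay for this difficulty with an entropy factor. For the \tbp{} this factor is at least of order $h$ whenever $\cF$ realises all sign patterns on $h$ arms with margin $\epsilon$. Theorem~\ref{thm:main} pays $\log(NK)$.

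For the four constraints of \citet{cheshire20}, $\Gamma$ is easy to evaluate (Appendix~\ref{app:disc}). It is of order $K/\epsilon^2$ for unstructured and unimodal means, and $1/\epsilon^2$ for monotone and concave means. For instance, we recover the known bound $O(\log(K/\delta)/\epsilon^2)$ for noisy binary search \citep{cheshire21,gretta24} from an algorithm that has no notion of order.

The next theorem, proved in Appendix~\ref{app:regret}, concerns the expected regret.

\begin{theorem}\label{thm:regret}
For every constraint $\cF$ and every $T\ge1$,
\[
\frac{\omega(T)}{4e}\ \le\ \bR_T^*(\cF)\ \le\ \omega\Big(\frac{T}{256\log(NK)}\Big)+\frac{30}{\sqrt T}.
\]
If $\cF$ is star-shaped about $(\tau,\dots,\tau)$, the first term on the right is at most $16\sqrt{\log(NK)}\,\omega(T)$.
\end{theorem}

A logarithmic gap remains here, and it cannot be closed in terms of the order of $\Gamma$ alone. Indeed, by \citet{cheshire20}, the upper bound has the right order for unstructured and monotone means, the lower bound has the right order for unimodal means, and concave sequences lie strictly in between.

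The convexity assumption cannot be dropped. Every finite class is a union of singletons, so \eqref{eq:gamma} applies to it, and Appendix~\ref{app:disc} proves the following.

\begin{proposition}\label{prop:nonconvex}
Let $\tau=1/2$. For arbitrarily large $K$ there is a finite class $\cF\subset[0,1]^K$ with $\Gamma(1/4)\le128\log_2K$ and $T^*(\cF,1/4,1/4)\ge K/(16\log_2K)$.
\end{proposition}

We turn to concave functions of $d\ge2$ variables, where we leave no logarithmic gap. For $\epsilon\in(0,1]$ let
\begin{equation}\label{eq:H}
H(\epsilon)=\left(\frac{d+1+\log\big(K\bar\epsilon^{\,(d+1)/2}\big)}{\sqrt{\bar\epsilon}}\right)^{d-1},
\qquad \bar\epsilon=\max\big(\epsilon,K^{-2/(d+1)}\big).
\end{equation}
This function is continuous, nonincreasing and at least $3$, and $H(\epsilon/2)\le2^{(d-1)/2}H(\epsilon)$. Let $\epsilon_T$ be the solution of $T\epsilon^2=H(\epsilon)\log H(\epsilon)$ in $(0,1]$, and $\epsilon_T=1$ if there is none. The next theorem is proved in Appendix~\ref{app:concave}, Propositions~\ref{prop:con_lo} and~\ref{prop:con_up}.

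\begin{theorem}\label{thm:concave}
Let $d\ge2$ and $\tau\in(0,1)$. There is $\epsilon_0>0$ such that for all $n,T\ge1$, $\epsilon\le\epsilon_0$ and $\delta\le1/4$,
\[
T^*(\cF^{(d)},\epsilon,\delta)\asymp\frac{H(\epsilon)}{\epsilon^2}\log\frac{H(\epsilon)}{\delta},
\qquad
\bR_T^*(\cF^{(d)})\asymp\epsilon_T ,
\]
where $\epsilon_0$ and the constants depend only on $d$ and $\tau$. In particular,
\[
\bR_T^*(\cF^{(d)})\asymp
\begin{cases}
\min\Big\{1,\Big(\dfrac{(\log K)^{d-1}\log T}{T}\Big)^{\frac2{d+3}}\Big\} & \text{if } 2\le T\le K,\\[3mm]
\sqrt{\dfrac{K^{\frac{d-1}{d+1}}\log K}{T}} & \text{if } T\ge K^{\frac{d+3}{d+1}}\log K .
\end{cases}
\]
\end{theorem}

The doubly logarithmic dependence on $K$ thus disappears as soon as $d=2$. The factors in $H$ have geometric meanings. The boundary of a level set can cross about $(\log K)^{d-1}$ dyadic cells. In each of them it takes up to about $\epsilon^{-(d-1)/2}$ faces to approximate it. The saturation occurs because a lattice polytope has few faces. Since our lower bound realises all sign patterns on order $H(\epsilon)$ arms, an upper bound carrying an entropy factor would be quadratic in $H(\epsilon)$.

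\section{Minimax optimal algorithm}\label{sec:alg}

If $\mu$ were known, we would sample from the design that attains the maximum in \eqref{eq:gamma} at $m=\mu$. The usual substitute is an estimate of $\mu$, and this is where the entropy of $\cF$ enters. The algorithm \alg{} uses instead a \emph{forecast} $m_t$, which need not be close to $\mu$. It only needs to be close, on average over time, to each hypothesis $\cF_k^s$ that contains $\mu$. By convexity, this holds as soon as the forecast is unbiased in one direction for each convex piece of each hypothesis. There are at most $2NK$ such directions, and enforcing this costs only $\log(NK)$.

\paragraph{Hypotheses and bets.}
The inputs are $\cF$, $\epsilon$, $T$ and a set $J\subset[K]$ of arms to classify, with $J=[K]$ by default. All arms may be sampled. Let $\cA$ be the family of the nonempty sets $\cC_c\cap\cF_k^s$, indexed by $c\le N$, $k\in J$ and $s\in\{-,+\}$. They are compact and convex, and $|\cA|\le2N|J|$. If $\cA$ is empty there is nothing to decide. For $m\in\conv\cF$ and $A\in\cA$ let\footnote{For nonempty $A$, $D_w(m,A)$ is jointly continuous in $(w,m)$. The optimisers therefore exist, and we fix Borel selections of them.}
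\begin{itemize}
\item $w(m)$ be a design attaining the maximum in \eqref{eq:gamma};
\item $g_A(m)=a-m\in[-1,1]^K$, where $a$ minimises $\|a-m\|_{w(m)}$ over $A$.
\end{itemize}
Each hypothesis $A$ holds a wealth $W_A$ and bets that the observations deviate from the forecast in the direction $g_A$.

\paragraph{\forecast{} algorithm.}
The forecast is chosen so that, whatever $\mu$ is, the total wealth is not expected to grow by more than a negligible amount. This is the principle of defensive forecasting \citep{vovk05}. We use it in the randomised form developed by \citet{fosterhart21}, \citet{noarov25} and \citet{farina26}, and implement it by online gradient ascent \citep{zinkevich03}.

\begin{algorithm}[H]
\caption{\forecast}
\textbf{Input:} positive wealths $(W_A)_{A\in\cA}$.
\begin{enumerate}
\item Define $V:\conv\cF\to\R^K$ by $V_i(m)=w_i(m)\sum_AW_A\,g_{A,i}(m)\big/\sum_AW_A$.
\item Fix $x_1\in\conv\cF$. For $l=1,\dots,KT^2$, let $x_{l+1}$ be the Euclidean projection of $x_l+V(x_l)/T$ on $\conv\cF$.
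\item Return $x_l$ for a uniformly random $l\in\{1,\dots,KT^2\}$.
\end{enumerate}
\end{algorithm}

\paragraph{\alg{} algorithm.}
The algorithm samples as if the forecast were true. At the end, for each arm, it keeps the hypothesis to which the forecasts have been closer.

\begin{algorithm}[H]
\caption{\alg}
\textbf{Initialisation:} $W_{A,0}=1$ for all $A\in\cA$.\\
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Let $m_t$ be the output of \forecast{} on $(W_{A,t-1})_A$, and let $w_t=w(m_t)$.
\item Draw $k_t\sim w_t$ and observe $Y_t$.
\item For all $A$, set $\lambda_{A,t}=\frac18g_{A,k_t}(m_t)$ and
$W_{A,t}=W_{A,t-1}\exp\big(\lambda_{A,t}(Y_t-m_{t,k_t})-\tfrac32\lambda_{A,t}^2\big)$.
\end{enumerate}
For $k\in J$ and $s\in\{-,+\}$, let $E_k^s=\sum_{t\le T}D_{w_t}(m_t,\cF_k^s)$.\\
\textbf{Return} $\hQ_k=+$ if $E_k^+\le E_k^-$, and $\hQ_k=-$ otherwise.
\end{algorithm}

\begin{thebibliography}{99}\small

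\bibitem[Andrews(1963)]{andrews63} G.~E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. \emph{Trans. Amer. Math. Soc.}, 106, 1963.

\bibitem[Arya et~al.(2017)]{arya17} S.~Arya, G.~D. da~Fonseca, and D.~M. Mount. On the combinatorial complexity of approximating polytopes. \emph{Discrete Comput. Geom.}, 58, 2017.

\bibitem[Bachoc et~al.(2021)]{bachoc21} F.~Bachoc, T.~Cesari, and S.~Gerchinovitz. The sample complexity of level set approximation. In \emph{AISTATS}, 2021.

\bibitem[B\'ar\'any and Larman(1998)]{barany98} I.~B\'ar\'any and D.~G. Larman. The convex hull of the integer points in a large ball. \emph{Math. Ann.}, 312, 1998.

\bibitem[Chen et~al.(2014)]{chen14} S.~Chen, T.~Lin, I.~King, M.~R. Lyu, and W.~Chen. Combinatorial pure exploration of multi-armed bandits. In \emph{NeurIPS}, 2014.

\bibitem[Chen et~al.(2024)]{chen24} F.~Chen, D.~J. Foster, Y.~Han, J.~Qian, A.~Rakhlin, and Y.~Xu. Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. In \emph{NeurIPS}, 2024. arXiv:2410.05117.

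\bibitem[Chernoff(1959)]{chernoff59} H.~Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.}, 30, 1959.

\bibitem[Cheshire et~al.(2020)]{cheshire20} J.~Cheshire, P.~M\'enard, and A.~Carpentier. The influence of shape constraints on the thresholding bandit problem. In \emph{COLT}, 2020. arXiv:2006.10006.

\bibitem[Cheshire et~al.(2021)]{cheshire21} J.~Cheshire, P.~M\'enard, and A.~Carpentier. Problem dependent view on structured thresholding bandit problems. In \emph{ICML}, 2021. arXiv:2106.10166.

\bibitem[Degenne and Koolen(2019)]{degenne19a} R.~Degenne and W.~M. Koolen. Pure exploration with multiple correct answers. In \emph{NeurIPS}, 2019.

\bibitem[Degenne et~al.(2019)]{degenne19b} R.~Degenne, W.~M. Koolen, and P.~M\'enard. Non-asymptotic pure exploration by solving games. In \emph{NeurIPS}, 2019.

\bibitem[Donoho and Liu(1991)]{donoho91} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 1991.

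\bibitem[Dudley(1974)]{dudley74} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.

\bibitem[Ewald et~al.(1970)]{ewald70} G.~Ewald, D.~G. Larman, and C.~A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika}, 17, 1970.

\bibitem[Farina and Perdomo(2026)]{farina26} G.~Farina and J.~C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.

\bibitem[Foster and Hart(2021)]{fosterhart21} D.~P. Foster and S.~Hart. Forecast hedging and calibration. \emph{J. Political Economy}, 129, 2021.

\bibitem[Foster et~al.(2021)]{foster21} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Foster et~al.(2022)]{foster22} D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan. On the complexity of adversarial decision making. In \emph{NeurIPS}, 2022. arXiv:2206.13063.

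\bibitem[Foster et~al.(2023)]{foster23} D.~J. Foster, N.~Golowich, and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. In \emph{COLT}, 2023. arXiv:2301.08215.

\bibitem[Garivier and Kaufmann(2016)]{garivier16} A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016.

\bibitem[Goldenshluger et~al.(2015)]{goldenshluger15} A.~Goldenshluger, A.~Juditsky, and A.~Nemirovski. Hypothesis testing by convex optimization. \emph{Electron. J. Stat.}, 9, 2015.

\bibitem[Gretta and Price(2024)]{gretta24} L.~Gretta and E.~Price. Sharp noisy binary search with monotonic probabilities. In \emph{ICALP}, 2024.

\bibitem[Kannan and Lov\'asz(1988)]{kannan88} R.~Kannan and L.~Lov\'asz. Covering minima and lattice-point-free convex bodies. \emph{Ann. of Math.}, 128, 1988.

\bibitem[Kaufmann et~al.(2016)]{kaufmann16} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.}, 17, 2016.

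\bibitem[Lenstra(1983)]{lenstra83} H.~W. Lenstra. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.}, 8, 1983.

\bibitem[Locatelli et~al.(2016)]{locatelli16} A.~Locatelli, M.~Gutzeit, and A.~Carpentier. An optimal algorithm for the thresholding bandit problem. In \emph{ICML}, 2016.

\bibitem[Noarov et~al.(2025)]{noarov25} G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. In \emph{ICML}, 2025. arXiv:2310.17651.

\bibitem[Simchowitz et~al.(2018)]{simchowitz18} M.~Simchowitz, K.~Jamieson, J.~W. Suchow, and T.~L. Griffiths. Adaptive sampling for convex regression. arXiv preprint, 2018.

\bibitem[Vovk et~al.(2005)]{vovk05} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.

\bibitem[Zinkevich(2003)]{zinkevich03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

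\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In the lower bounds, $\PP_a$ refers to the problem with arms $\mathcal N(a_i,1)$, and $T_i$ is the number of pulls of arm $i$. Let $\kl$ be the relative entropy between Bernoulli laws. For any event $\xi$ determined by the run, the usual change of measure \citep[Lemma~1]{kaufmann16} gives
\begin{equation}\label{eq:change}
\kl\big(\PP_m(\xi),\PP_a(\xi)\big)\le\frac12\sum_i\EE_m[T_i]\,(m_i-a_i)^2 .
\end{equation}
We combine it with the elementary bound $\kl(p,q)\ge p\log(1/q)-\log2$.

\begin{proposition}\label{prop:lo}
If a strategy has $\PP_\nu(R_T\ge\epsilon)\le\delta$ for all $\nu\in\cB(\cF)$, then $T\ge\Gamma(\epsilon)\log(1/(4\delta))$.
\end{proposition}

\begin{proof}
Let $m\in\conv\cF$. Run the strategy under $\PP_m$, which makes sense even if $m\notin\cF$, and put $w_i=\EE_m[T_i]/T$. For each arm $k$ choose a sign $s$ with $\PP_m(\hQ_k=-s)\ge1/2$. Every $a\in\cF_k^s$ has $\PP_a(\hQ_k=-s)\le\delta$, so \eqref{eq:change} gives $T\|a-m\|_w^2\ge\log(1/(4\delta))$. Hence the minimum over $k$ in \eqref{eq:gamma} is at least $\log(1/(4\delta))/T$ for this $w$. As $m$ is arbitrary, the claim follows.
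\end{proof}

\begin{proposition}\label{prop:up}
On every problem in $\cB(\cF)$, the probability that \alg{} misclassifies some $k\in J$ with $|\mu_k-\tau|\ge\epsilon$ is at most $2|J|\sqrt N\exp\big(-T/(64\Gamma(\epsilon))\big)$.
\end{proposition}

\begin{proof}
Let $\EE_{t-1}$ denote expectation given the first $t-1$ rounds.

\medskip\noindent\textbf{Step 1: The forecast is hedged.}
Consider a call to \forecast{} and let $L=KT^2$. We have $\|V(m)\|_2\le\|V(m)\|_1\le1$. Projection on $\conv\cF$ does not increase the distance to $\mu$, so
\[
\|x_{l+1}-\mu\|_2^2\le\|x_l-\mu\|_2^2-\frac2T\langle V(x_l),\mu-x_l\rangle+\frac1{T^2}.
\]
Summing over $l$ and using $\|x_1-\mu\|_2^2\le K$ gives $\frac1L\sum_l\langle V(x_l),\mu-x_l\rangle\le\frac{KT}{2L}+\frac1{2T}=\frac1T$. In other words,
\begin{equation}\label{eq:hedge}
\EE_{t-1}\sum_AW_{A,t-1}\langle g_A(m_t),\mu-m_t\rangle_{w_t}\le\frac1T\sum_AW_{A,t-1}.
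\end{equation}

\medskip\noindent\textbf{Step 2: The total wealth stays small.}
Fix $A$, and condition on the past, on $m_t$ and on $k_t$. Write $\lambda=\lambda_{A,t}$ and $x=\lambda(\mu_{k_t}-m_{t,k_t})$, so that $|x|\le|\lambda|\le1/8$. By sub-Gaussianity, the conditional mean of $W_{A,t}/W_{A,t-1}$ is at most
\[
e^{x-\lambda^2}\le e^{x-x^2}\le1+x .
\]
The average of $x$ over $k_t\sim w_t$ is $\frac18\langle g_A(m_t),\mu-m_t\rangle_{w_t}$. With \eqref{eq:hedge} we get $\EE_{t-1}\sum_AW_{A,t}\le(1+\frac1{8T})\sum_AW_{A,t-1}$. Therefore
\begin{equation}\label{eq:total}
\sum_A\EE W_{A,T}\le e^{1/8}|\cA|\le4N|J| .
\end{equation}

\medskip\noindent\textbf{Step 3: A true hypothesis far from the forecasts gains wealth.}
Suppose that $\mu\in A$ and write $g=g_A(m_t)$. Since $A$ is convex, the optimality condition for the point $m_t+g$ reads $\langle g,\mu-m_t-g\rangle_{w_t}\ge0$. Thus
\begin{equation}\label{eq:proj}
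\langle g,\mu-m_t\rangle_{w_t}\ge\|g\|_{w_t}^2=D_{w_t}(m_t,A).
\end{equation}
With the conditioning of Step 2, the mean of the inverse ratio $W_{A,t-1}/W_{A,t}$ is at most $e^u$, where $u=-x+2\lambda^2$. As $|u|\le\frac54|\lambda|\le1$, we have $e^u\le1+u+u^2\le1-x+4\lambda^2$. Averaging over $k_t$ and using \eqref{eq:proj},
\[
\EE_{t-1}\Big[\frac{W_{A,t-1}}{W_{A,t}}\,\Big|\,m_t\Big]\le1-\frac18\langle g,\mu-m_t\rangle_{w_t}+\frac1{16}\|g\|_{w_t}^2\le\exp\Big(-\frac{D_{w_t}(m_t,A)}{16}\Big).
\]
Let $E_A=\sum_{t\le T}D_{w_t}(m_t,A)$. Iterating the last display gives $\EE[e^{E_A/16}/W_{A,T}]\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\EE\, e^{E_A/32}\le\sqrt{\EE W_{A,T}} .
\end{equation}

\medskip\noindent\textbf{Step 4: Conclusion.}
Fix $c$ with $\mu\in\cC_c$. For each $k\in J$ with $|\mu_k-\tau|\ge\epsilon$, let $s$ be the sign with $\mu\in\cF_k^s$, and let $A_k=\cC_c\cap\cF_k^s$. The choice of $w_t$ ensures that $E_k^++E_k^-\ge T/\Gamma(\epsilon)$. If $k$ is misclassified then $E_k^s\ge E_k^{-s}$, and so $E_{A_k}\ge E_k^s\ge T/(2\Gamma(\epsilon))$. By Markov's inequality and \eqref{eq:cs}, the probability that this happens for some $k$ is at most
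\[
e^{-T/(64\Gamma(\epsilon))}\sum_k\sqrt{\EE W_{A_k,T}}\ \le\ e^{-T/(64\Gamma(\epsilon))}\sqrt{|J|\sum_A\EE W_{A,T}} .
\]
It remains to apply \eqref{eq:total}.
\end{proof}

The two propositions give the bounds on $P_T^*$. If $\delta\le1/(8NK)$, then $\log(1/(4\delta))\ge\frac12\log(1/\delta)$ and $\log(2K\sqrt N/\delta)\le2\log(1/\delta)$. Since $\Gamma(\epsilon)$ is $0$ or at least $1/2$, rounding the budget is harmless, and the statement on $T^*$ follows.

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\paragraph{Lower bound.}
If $\epsilon<\omega(T)$ then $\Gamma(\epsilon)>T$, and Theorem~\ref{thm:main} gives $\bR_T^*(\cF)\ge\epsilon P_T^*(\cF,\epsilon)\ge\epsilon/(4e)$.

\paragraph{Upper bound.}
Take any $\epsilon>\omega(T/(256\log(NK)))$ and run \alg{} with budget $\lceil T/2\rceil$. Let $\xi$ be the event that its regret is at least $\epsilon$. Proposition~\ref{prop:up} gives $\PP(\xi)\le2K\sqrt N/(NK)^2\le2/K$. If $T<4K$, the expected regret is at most $\epsilon+8/T$, which is enough.

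Otherwise, sample each arm $b=\lfloor T/(2K)\rfloor\ge T/(4K)$ more times, with sample means $\hat\mu_k$. Let $z_0=2\sqrt{\log(K)/b}$. Whenever $|\hat\mu_k-\tau|>z_0$, replace $\hQ_k$ by the sign of $\hat\mu_k-\tau$. Put $Z=\max_k|\hat\mu_k-\mu_k|$. Every misclassified arm now has gap at most $z_0+Z$, and if $Z\le z_0$ all replaced labels are correct. Hence
\[
R_T\le\epsilon+2z_0\ind_\xi+2Z\ind_{\{Z>z_0\}} .
\]
From $\PP(Z>z)\le2Ke^{-bz^2/2}$ we get $\EE[Z\ind_{\{Z>z_0\}}]\le\frac{2z_0}K+\frac2{Kbz_0}\le\frac{4z_0}K$. Therefore
\[
\EE R_T\le\epsilon+\frac{12z_0}K\le\epsilon+48\sqrt{\frac{\log K}{KT}}\le\epsilon+\frac{30}{\sqrt T}.
\]

\paragraph{Star-shaped classes.}
For $\lambda\ge1$, the map $a\mapsto\tau+(a-\tau)/\lambda$ sends $\conv\cF$ into itself. It sends the sets $\cF_k^\pm$ at precision $\lambda\epsilon$ into those at precision $\epsilon$, and it divides squared distances by $\lambda^2$. Using for $m$ the optimal design of its image gives $\Gamma(\lambda\epsilon)\le\Gamma(\epsilon)/\lambda^2$. Thus $\omega(T/\lambda^2)\le\lambda\omega(T)$. \qed

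\section{Proof of Theorem~\ref{thm:concave}}\label{app:concave}

In this appendix the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $\tau$. We write mean vectors as functions on $\cX$.

\subsection{Lower bound}

\begin{proposition}\label{prop:con_lo}
For $\epsilon\le\epsilon_0$ and $\delta\le1/4$, we have $T^*(\cF^{(d)},\epsilon,\delta)\gtrsim\epsilon^{-2}H(\epsilon)\log(H(\epsilon)/\delta)$.
\end{proposition}

We embed an unstructured problem in $\cF^{(d)}$. The first lemma adapts the argument of \citet[Proposition~1]{cheshire20}.

\begin{lemma}\label{lem:cube}
Let $Z$ be a nonempty set of arms and let $(U_z)_{z\in Z}$ be disjoint sets of arms. Suppose that $\cF$ contains vectors $\mu^\sigma$, $\sigma\in\{-,+\}^Z$, with $\sigma_z(\mu^\sigma_z-\tau)\ge\epsilon$ for all $z\in Z$. Suppose also that flipping $\sigma_z$ changes $\mu^\sigma$ only on $U_z$, and there by at most $3\epsilon$. Then, for $\delta\le1/4$,
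\[
T^*(\cF,\epsilon,\delta)\ge\frac{|Z|}{18\epsilon^2}\log\frac{|Z|}\delta .
\]
\end{lemma}

\begin{proof}
Consider a strategy with error probability at most $\delta$. Let $\hat\sigma$ be its output on $Z$, and let $\sigma^z$ be $\sigma$ with coordinate $z$ flipped. Average over uniform $\sigma$ and $z$. The average $p$ of $\PP_{\sigma^z}(\hat\sigma=\sigma^z)$ is at least $3/4$. The average $q$ of $\PP_\sigma(\hat\sigma=\sigma^z)$ is at most $\delta/|Z|$. The pair $(\sigma^z,z)$ is also uniform, so the average of $\EE_{\sigma^z}\sum_{i\in U_z}T_i$ is at most $T/|Z|$. By \eqref{eq:change} and the joint convexity of $\kl$,
\[
\frac{9\epsilon^2T}{2|Z|}\ge\kl(p,q)\ge\frac34\log\frac{|Z|}\delta-\log2\ge\frac14\log\frac{|Z|}\delta . \qedhere
\]
\end{proof}

The second lemma finds many well separated arms near a level set of $\Phi(x)=\sum_i\log x_i$.

\begin{lemma}\label{lem:points}
Let $\beta\ge1$ be a constant depending on $d$. Let $s\le n/2$ be an integer larger than a suitable constant, and let $\eta=s^{-2d/(d+1)}$. There are $u\in\R$ and $Z\subset\{1,\dots,n\}^d$ such that $\Phi(Z)\subset[u,u+\eta]$,
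\[
|Z|\gtrsim\eta^{-(d-1)/2}\big(\log(n/s)\big)^{d-1},
\qquad\text{and}\qquad
\max_i|\log(z_i/z_i')|\ge\beta\sqrt\eta\quad\text{for distinct }z,z'\in Z .
\]
\end{lemma}

\begin{proof}
Let $r=2\beta\sqrt\eta\,s=2\beta s^{1/(d+1)}$. Join two integer points $x\ne y$ of $[s,2s)^d$ by an edge if $\|x-y\|_\infty\le r$ and $|\Phi(x)-\Phi(y)|\le\eta$.

To count the edges, fix $v=y-x$ and an index $i$ with $|v_i|=\|v\|_\infty=q$. As a function of $x_i$, the difference $\Phi(x+v)-\Phi(x)$ is monotone, with derivative at least $q/(4s^2)$ in absolute value. Once the other coordinates are fixed, at most $1+8\eta s^2/q$ values of $x_i$ give an edge. There are $O(q^{d-1})$ vectors $v$ for each $q$, and $\eta s^2\le r^2$. Since $d\ge2$, the number of edges is at most a constant times
\[
s^{d-1}\sum_{1\le q\le r}q^{d-1}\Big(1+\frac{r^2}q\Big)\lesssim s^{d-1}r^{d+1}\lesssim s^d .
\]
The graph has $s^d$ vertices and bounded average degree, so it has an independent set of size $\gtrsim s^d$. The range of $\Phi$ on $[s,2s)^d$ has length $d\log2$. Hence some interval of length $\eta$ contains the values of $\gtrsim\eta s^d=\eta^{-(d-1)/2}$ points of this set. Call these points $Z_0$. Two of them satisfy $\|x-y\|_\infty>r$, and therefore $\max_i|\log(x_i/y_i)|\ge r/(2s)=\beta\sqrt\eta$.

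Let $L=\lfloor\log_4(n/(2s))\rfloor$. By the pigeonhole principle, at least $(L+1)^{d-1}/d$ vectors $j\in\{0,\dots,L\}^d$ have the same coordinate sum. Let $Z$ be the union, over these $j$, of the images of $Z_0$ under $x\mapsto(4^{j_i}x_i)_i$. These maps all shift $\Phi$ by the same amount. Points of different images differ by a factor of at least $2$ in some coordinate, and $\log2\ge\beta\sqrt\eta$ for large $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:con_lo}]
Consider on $[0,\infty)^d$ the convex function
\[
\psi(y)=1+\frac1{2d}\sum_i(y_i-1)-\prod_iy_i^{1/(2d)} .
\]
At $(1,\dots,1)$ its value and gradient vanish, and its Hessian has eigenvalues at least $1/(4d)$. So there is a constant $\beta\ge1$ such that, for all small $\eta$,
\begin{equation}\label{eq:psi}
\psi(y)<6\eta\quad\Longrightarrow\quad\max_i|\log y_i|<\beta\sqrt\eta/2 .
\end{equation}
Let $s_0$ be a large constant, let $\alpha=\min(\tau,1-\tau)$, and take $\epsilon_0=\alpha s_0^{-2d/(d+1)}$. If $n<2s_0$ then $H(\epsilon)$ is bounded, and Lemma~\ref{lem:cube} applied to the two constant functions $\tau\pm\epsilon$ is enough. Otherwise put
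\[
s=\Big\lfloor\min\big\{n/2,\ (\alpha/\epsilon)^{(d+1)/(2d)}\big\}\Big\rfloor\ge s_0,
\]
and take $\eta,u,Z$ from Lemma~\ref{lem:points}. We have $\epsilon/\eta\le\alpha$, $\eta\asymp\bar\epsilon$, $(n/s)^d\asymp K\bar\epsilon^{\,(d+1)/2}$ and $n/s\ge2$. Thus $|Z|\gtrsim H(\epsilon)$.

The function $h(x)=(\frac12+\eta)e^{-u/(2d)}\prod_ix_i^{1/(2d)}$ is concave and nonnegative on $[0,n]^d$. On $Z$ it takes values in $[\frac12+\eta,\frac12+2\eta]$. Let $\ell_z$ be the affine function tangent to $h$ at $z\in Z$. Then $\ell_z(x)-h(x)=h(z)\psi\big((x_i/z_i)_i\big)$. By \eqref{eq:psi} and the separation of $Z$, the sets $U_z=\{x:\ell_z(x)-3\eta<h(x)\}$ are disjoint. Moreover $z\in U_z$, and $h\ge1/4\ge3\eta$ on $U_z$ if $s_0$ is large. Define
\[
f_\sigma=\min\Big\{1,\ h,\ \min_{z:\,\sigma_z=-}(\ell_z-3\eta)\Big\}.
\]
This function is concave with values in $[0,1]$. We have $f_\sigma(z)=h(z)\ge\frac12+\eta$ if $\sigma_z=+$, and $f_\sigma(z)=h(z)-3\eta\le\frac12-\eta$ otherwise. Flipping $\sigma_z$ changes $f_\sigma$ only on $U_z$, by at most $3\eta$. So Lemma~\ref{lem:cube} applies to $\mu^\sigma=\tau+\frac\epsilon\eta(f_\sigma-\frac12)\in\cF^{(d)}$.
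\end{proof}

\subsection{Upper bound}

\begin{proposition}\label{prop:con_up}
For the class $\cF^{(d)}$, all $\epsilon\in(0,1]$ and all $\delta\le1/4$,
\[
\Gamma(\epsilon)\lesssim\frac{H(\epsilon)}{\epsilon^2},
\qquad
T^*(\cF^{(d)},\epsilon,\delta)\lesssim\frac{H(\epsilon)}{\epsilon^2}\log\frac{H(\epsilon)}\delta .
\]
\end{proposition}

\paragraph{Step 0: Classical tools.}
We extend each element of $\cF^{(d)}$ to $[0,n]^d$ by its least concave majorant. This extension is continuous, takes values in $[0,1]$ and keeps the values on $\cX$. Let $B$ be the closed Euclidean unit ball, and let $M^\circ$ be the polar of a set $M$. We use four results in $\R^r$, $1\le r\le d$.
\begin{itemize}
\item \emph{John's theorem.} Every convex body $L$ satisfies $z+\cE\subset L\subset z+r\cE$ for some point $z$ and centred ellipsoid $\cE$. It follows that $\vol(M)\vol(M^\circ)\gtrsim1$ for every origin-symmetric convex body $M$.
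\item \emph{The flatness theorem} \citep[see][]{kannan88}. If a convex body contains no point of $\Z^r$, there is $v\in\Z^r\setminus\{0\}$ such that $\langle v,\cdot\rangle$ varies by $O(1)$ on it.
\item \emph{Polytope approximation} \citep{dudley74}. For compact convex $P\subset[0,1]^r$ and $\eta\in(0,1]$, some intersection $P'$ of $O(\eta^{-(r-1)/2})$ closed half-spaces satisfies $P\subset P'\subset P+\eta B$.
\item \emph{Faces of lattice polytopes} \citep{andrews63,barany98}. A polytope $P\subset\R^d$ with integer vertices and nonempty interior has $O(\vol(P)^{(d-1)/(d+1)})$ vertices and facets.
\end{itemize}

\paragraph{Step 1: Certifying a maximum.}
A bounded number of arms suffices to bound a concave function from above on the arms of a convex set. Only lattice points can be sampled, so thin sets are cut into hyperplanes, as in \citet{lenstra83}.

\begin{lemma}\label{lem:max}
For every $d\ge1$ there is a constant $C_*$ with the following property. Let $P$ be a convex set meeting $\cX$, let $f\in\cF^{(d)}$ and let $\eta>0$. There is $S\subset\cX$ with $|S|\le C_*$ such that every $g\in\cF^{(d)}$ with $|g-f|\le\eta$ on $S$ satisfies
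\[
\max_{P\cap\cX}g\le\max_{P\cap\cX}f+C_*\eta .
\]
\end{lemma}

\begin{proof}
Let $\Lambda=P\cap\cX$ and $\Omega=\conv\Lambda$. We use induction on $r=\dim\Omega$, the case $r=0$ being clear. Identify the affine hull of $\Omega$ with $\R^r$ and its lattice points with $\Z^r$, so that $\Lambda=\Omega\cap\Z^r$. Replace $f$ on $\Omega$ by the least concave majorant of $f|_\Lambda$, which does not change it on $\Lambda$. Subtract a constant from $f$ and $g$ so that $\max_\Omega f=\max_\Lambda f=f(x^*)=0$. For $t>0$ the set $L_t=\{x\in\Omega:f(x)\ge-t\}$ is a convex body. By concavity,
\begin{equation}\label{eq:dilate}
L_{\lambda t}\subset x^*+\lambda(L_t-x^*)\qquad\text{for }\lambda\ge1 .
\end{equation}

Choose $z_t+\cE_t\subset L_t\subset z_t+r\cE_t$. Call $t$ \emph{fine} if every translate of $\cE_t/16$ meets $\Z^r$. If $t$ is not fine, the flatness theorem gives a nonzero integer linear form that varies by $O(1)$ on $L_t$. We have $L_t=\Omega$ for large $t$. So if none of $\eta,2\eta,4\eta,\dots$ is fine, $\Lambda$ is covered by $O(1)$ hyperplanes, and we apply the induction hypothesis on each of them.

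Otherwise let $t$ be the first fine value in this sequence. Change coordinates so that $z_t=0$ and $\cE_t=B$, and let $\rho=5r+1$. Take a $\frac1{16}$-net of $\rho B$ of bounded size. Move each of its points to a lattice point within distance $\frac1{16}$, and let $S$ consist of the resulting points that lie in $\Omega$. Every ball of radius $\frac18$ that is contained in $\Omega$ and centred in $\rho B$ meets $S$.

Let $|g-f|\le\eta$ on $S$. Then $g\ge-t-\eta\ge-2t$ on $S\cap B$. For each unit vector $u$, the ball of radius $\frac18$ centred at $\frac34u$ provides $x\in S\cap B$ with $\langle u,x\rangle\ge\frac58$. So $\conv(S\cap B)\supset B/2$, and $g\ge-2t$ on $B/2$.

\emph{Far points.} Suppose that $y\in\Lambda$ has $|y|\ge2\rho$ and $g(y)\ge0$. Let $\theta=\rho/|y|\le\frac12$. By concavity, $g\ge-2t$ on the ball $\theta y+(1-\theta)B/2\subset\Omega$. This ball contains a point $x\in S$ with $|x|\ge\rho-\frac18>5r$, and $f(x)\ge g(x)-\eta\ge-3t$. But \eqref{eq:dilate} gives $L_{3t}\subset5rB$, a contradiction. Hence $g<0$ on $\Lambda\setminus2\rho B$.

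\emph{Near points, when $t=\eta$.} Choose $x_0\in S$ with $|x_0|\le\frac18$, so that $g(x_0)\le\eta$. For $y\in\Lambda\cap2\rho B$, the point $y'=x_0-(y-x_0)/(8\rho)$ lies in $B/2$. By concavity,
\[
g(y)\le g(x_0)+8\rho\big(g(x_0)-g(y')\big)\le(1+24\rho)\eta .
\]

\emph{Near points, when $t>\eta$.} Now $t/2$ is not fine, so a nonzero integer linear form varies by $O(1)$ on $L_{t/2}$. By \eqref{eq:dilate} the same holds on $L_t\supset B$, and hence on $2\rho B$. Thus $\Lambda\cap2\rho B$ is covered by $O(1)$ hyperplanes. Add to $S$ the sets that the induction hypothesis provides on these hyperplanes.
\end{proof}

From now on, fix $f\in\cF^{(d)}$ and $\eta=\epsilon/(C_*+4)$. Say that a set of arms $\Lambda$ has \emph{cost} at most $c$ if there are $S\subset\cX$ with $|S|\le c$ and signs $(q_x)_{x\in\Lambda}$ such that
\[
g\in\cF^{(d)},\quad|g-f|\le\eta\text{ on }S\qquad\Longrightarrow\qquad q_x\big(g(x)-\tau\big)>-\epsilon\ \text{ for all }x\in\Lambda .
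\]
Cost is subadditive under unions. If $\cX$ has cost at most $c$, the uniform design on $S$ gives $D_w(f,\cF_x^{-q_x})\ge\eta^2/c$ for every arm $x$. To bound $\Gamma(\epsilon)$, it is therefore enough to show that $\cX$ has cost $O(H(\epsilon))$. Lemma~\ref{lem:max} and concavity give two rules.
\begin{itemize}
\item[$(-)$] If $P$ is convex and $f<\tau$ on $P\cap\cX$, then $P\cap\cX$ has cost at most $C_*$.
\item[$(+)$] If $S\subset\cX$ and $f\ge\tau-2\eta$ on $S$, then $\cX\cap\conv S$ has cost at most $|S|$.
\end{itemize}

\paragraph{Step 2: Enclosing a polytope with few lattice points.}
The next lemma is a form of the covering by Macbeath regions of \citet{ewald70} and \citet{arya17}. We include a proof of the version that we need.

\begin{lemma}\label{lem:macbeath}
Let $P\subset[0,1]^r$ be compact and convex, let $\eta\in(0,1]$, and put $\Omega=P+\eta B$ and $M_x=(\Omega-x)\cap(x-\Omega)$. The boundary $\partial P$ in $\R^r$ is covered by $O(\eta^{-(r-1)/2})$ sets $x+\frac1{2r+1}M_x$ with $x\in\partial P$.
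\end{lemma}

\begin{proof}
Let $\lambda=1/(8r+4)$. Each $M_x$ with $x\in\partial P$ contains $\eta B$. So there is a finite maximal family of points $x\in\partial P$ for which the sets $x+\lambda M_x$ are disjoint.

If $z=x+a$ with $a\in\lambda M_x$, then $(1-\lambda)M_x\subset M_z\subset(1+\lambda)M_x$. The first inclusion holds because $a+(1-\lambda)M_x\subset M_x$. For the second, if $b\in M_z$, then $x\pm b/(1+\lambda)$ is a convex combination of $z\pm b$ and $x-a/\lambda$, which lie in $\Omega$. Now let $y\in\partial P$. By maximality $y+\lambda M_y$ meets $x+\lambda M_x$ for some $x$ in the family. Then $M_y\subset\frac{1+\lambda}{1-\lambda}M_x\subset3M_x$, and so $y\in x+4\lambda M_x$. It remains to bound the size of the family.

\emph{Points with $\vol M_x\ge\eta^{(r+1)/2}$.} Every point of $x+M_x$ is within distance $\eta$ both of $P$ and of a hyperplane supporting $P$ at $x$. It is thus within distance $\eta$ of $\partial P$. This neighbourhood of $\partial P$ has volume $O(\eta)$. By disjointness there are $O(\eta^{-(r-1)/2})$ such points.

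\emph{Points with $\vol M_x<\eta^{(r+1)/2}$.} Let $G_x=\eta(\Omega-x)^\circ\subset B$, and choose $v_x+\cE_x\subset G_x\subset v_x+r\cE_x$. Since $0\in G_x$, we have $G_x\subset2r\cE_x$. Hence $\eta M_x^\circ=\conv(G_x\cup-G_x)\subset2r\cE_x$. The set $G_x'=v_x+\frac\eta{4r}M_x^\circ$ therefore satisfies
\[
G_x'+\frac\eta{4r}M_x^\circ\subset G_x,\qquad\vol G_x'\gtrsim\frac{\eta^r}{\vol M_x}\ge\eta^{(r-1)/2}.
\]
As all the $G'_x$ lie in $B$, it is enough to show that each vector $v$ belongs to $O(1)$ of them.

Define the cap $\Omega_v=\{z\in\Omega:\langle v,z\rangle\ge\max_\Omega\langle v,\cdot\rangle-2\eta\}$, and suppose that $v\in G_x'$. Since $v\in G_x$, we have $\max_\Omega\langle v,\cdot\rangle\le\langle v,x\rangle+\eta$ and $|\langle v,\cdot\rangle|\le\eta$ on $M_x$. Thus $x+M_x\subset\Omega_v$. Conversely, for $z\in\Omega_v$ and $u\in M_x^\circ$,
\[
\frac\eta{4r}\langle u,z-x\rangle\le\eta-\langle v,z-x\rangle\le3\eta ,
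\]
so $\Omega_v\subset x+12rM_x$. The sets $x+\lambda M_x$ with $v\in G'_x$ are thus disjoint subsets of $\Omega_v$, each of volume at least $(\lambda/12r)^r\vol\Omega_v$. There are $O(1)$ of them.
\end{proof}

\begin{lemma}\label{lem:hull}
In the setting of Lemma~\ref{lem:macbeath}, let $P$ be a polytope whose vertices lie in some lattice. Then $P\subset\conv S$ for a set $S\subset P+\eta B$ of $O(\eta^{-(r-1)/2})$ points of that lattice.
\end{lemma}

\begin{proof}
Consider the vertices of $P$ that lie in one covering set $x+\frac1{2r+1}M_x$, if there are any. Among them choose a simplex $v_0,\dots,v_j$ of maximal volume in their affine hull. By Cramer's rule, each of these vertices is $v_0+\sum_{i\le j}c_i(v_i-v_0)$ with $|c_i|\le1$. They thus lie in the convex hull of the $2^j$ lattice points $v_0+\sum_{i\le j}\pm(v_i-v_0)$. As $j\le r$, these points belong to $x+M_x\subset P+\eta B$. Take the union over the covering sets.
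\end{proof}

\paragraph{Step 3: Cost of a dyadic cell.}
Split $\{0,\dots,\lfloor n/2\rfloor\}$ into $\{0\}$ and its nonempty intersections with the intervals $[2^j,2^{j+1})$, $j\ge0$. Split the rest of $\{0,\dots,n\}$ in the same way according to the value of $n-x$. The convex hulls of the parts are $O(\log K)$ disjoint closed intervals. A \emph{cell} is a product $I=I_1\times\dots\times I_d$ of such intervals, and $\#I$ is its number of arms.

Let $s_i$ be the distance from $I_i$ to $\{0,n\}$. The length of $I_i$ is at most $s_i$. If $p\in I$ and $|y_i-p_i|\le\eta s_i$ for all $i$, then $p+(y-p)/\eta\in[0,n]^d$. Since $f$ is concave with values in $[0,1]$, it follows that
\begin{equation}\label{eq:lip}
y\in[0,n]^d\qquad\text{and}\qquad f(y)\ge(1-\eta)f(p)\ge f(p)-\eta .
\end{equation}

\begin{lemma}\label{lem:cell}
The arms of a cell $I$ have cost $O\big(\min\{\epsilon^{-(d-1)/2},(\#I)^{(d-1)/(d+1)}\}\big)$.
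\end{lemma}

\begin{proof}
Let $P=\conv\{x\in I\cap\cX:f(x)\ge\tau\}$. If $P$ is empty or $\#I=1$, one of the two rules applies directly. Assume otherwise.

Add to $P$ points $p+e_i$, where $p$ is a vertex and the coordinate vectors $e_i$ form a minimal set completing the affine hull of $P$. This makes $P$ a face, possibly improper, of a full-dimensional lattice polytope of volume at most $\#I$. Hence $P$ has $O((\#I)^{(d-1)/(d+1)})$ vertices and is an intersection of $O((\#I)^{(d-1)/(d+1)})$ half-spaces. Apply rule $(+)$ to the vertices, and rule $(-)$ to the part of $I$ outside each half-space. This gives the second bound.

For the first bound, drop the coordinates with $s_i=0$, which are constant on $I$, and divide the others by $s_i$. After a translation, $I\subset[0,1]^r$. Let $P\subset P'\subset P+\eta B$ be Dudley's approximation. By rule $(-)$, used once per half-space, the arms of $I\setminus P'$ have cost $O(\eta^{-(r-1)/2})$. Let $P''$ be the convex hull of the arms of $I\cap P'$. By \eqref{eq:lip}, $f\ge\tau-\eta$ on $P''$. Lemma~\ref{lem:hull} encloses $P''$ in the hull of $O(\eta^{-(r-1)/2})$ lattice points of $P''+\eta B$. By \eqref{eq:lip} again, these points are arms and $f\ge\tau-2\eta$ on them. Rule $(+)$ finishes the proof.
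\end{proof}

\paragraph{Step 4: Summing over the cells.}
Let $A=\{x\in[0,n]^d:f(x)\ge\tau\}$, a compact convex set. A cell is \emph{inner} if it is contained in $A$, \emph{outer} if it is disjoint from $A$, and a \emph{boundary cell} otherwise.

A column is the set of cells with given $I_1,\dots,I_{d-1}$. The convex hull of the inner cells of a column is a box contained in $A$, and rule $(+)$ applies to its corners. By convexity, the cells of a column that meet $A$ are consecutive. So the outer cells form at most two runs, and rule $(-)$ applies to the convex hull of each run. The inner and outer cells thus have total cost $O((\log K)^{d-1})$. This is $O(H(\epsilon))$, because
\begin{equation}\label{eq:logK}
\log K=\log\big(K\bar\epsilon^{\,(d+1)/2}\big)+\tfrac{d+1}2\log(1/\bar\epsilon)\lesssim H(\epsilon)^{1/(d-1)} .
\end{equation}

We claim that, among the cells built from any given $L$ of the intervals, at most $d2^dL^{d-1}$ are boundary cells. Index these cells by $[L]^d$ in the natural order. In each boundary cell pick $x\in\partial A$, an outer normal $u\ne0$ of $A$ at $x$, and $\sigma\in\{-1,1\}^d$ with $\sigma_iu_i\ge0$ for all $i$. A point $y$ of a cell whose index is larger by a positive multiple of $\sigma$ has $\sigma_i(y_i-x_i)>0$ for all $i$. Then $\langle u,y-x\rangle>0$, and so $y\notin A$. Each of the at most $dL^{d-1}$ diagonals of direction $\sigma$ therefore contains at most one boundary cell of type $\sigma$. This proves the claim.

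If $\#I\ge2^{-j}K$, then every $I_i$ contains at least $2^{-j}(n+1)$ integers, and only $O(j+1)$ intervals do so. Hence $O((j+1)^{d-1})$ boundary cells have $\#I\ge2^{-j}K$. Since $\#I\le K$, Lemma~\ref{lem:cell} remains true with $\bar\epsilon$ in place of $\epsilon$. Let $j_0=\lceil\log_2(K\bar\epsilon^{\,(d+1)/2})\rceil\ge0$. The cost of the boundary cells is at most a constant times
\[
(j_0+1)^{d-1}\bar\epsilon^{\,-\frac{d-1}2}+\sum_{j>j_0}(j+1)^{d-1}\big(2^{-j}K\big)^{\frac{d-1}{d+1}}
\ \lesssim\ (j_0+1)^{d-1}\bar\epsilon^{\,-\frac{d-1}2}\ \lesssim\ H(\epsilon).
\]
This proves that $\Gamma(\epsilon)\lesssim H(\epsilon)/\epsilon^2$.

\paragraph{Step 5: Few arms need to be classified.}
A concave sequence $\{0,\dots,n\}\to[0,1]$ changes by at most $\frac1{l+1}+\frac1{n-l}$ between $l$ and $l+1$. Put $\varphi(x)=\sum_{0\le l<x}\big(\frac1{l+1}+\frac1{n-l}\big)=O(\log K)$. Every $g\in\cF^{(d)}$ then satisfies $|g(x)-g(y)|\le\sum_i|\varphi(x_i)-\varphi(y_i)|$ on $\cX$.

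Group the arms according to $(\lfloor2d\varphi(x_i)/\epsilon\rfloor)_{i\le d}$, and let $J$ contain one arm from each group. Means within a group differ by at most $\epsilon/2$, and $|J|\lesssim\min\{K,(\log(K)/\epsilon)^d\}$. By \eqref{eq:logK} and $\bar\epsilon^{\,-(d-1)/2}\le H(\epsilon)$, we have $\log|J|\lesssim\log H(\epsilon)$.

Run \alg{} on $J$ with precision $\epsilon/2$, and give each arm the label of its representative. A regret of at least $\epsilon$ requires a misclassified representative with gap at least $\epsilon/2$. By Proposition~\ref{prop:up}, a budget of $64\Gamma(\epsilon/2)\log(2|J|/\delta)$, rounded up, is enough. This proves Proposition~\ref{prop:con_up}. \qed

\subsection{Expected regret}

For the lower bound, take $\epsilon=c\,\epsilon_T$ with $c\le\epsilon_0$ small. We always have $T\epsilon_T^2\le H(\epsilon_T)\log H(\epsilon_T)$, and so $T\epsilon^2\le c^2H(\epsilon)\log H(\epsilon)$. By Proposition~\ref{prop:con_lo}, $T<T^*(\cF^{(d)},\epsilon,1/4)$. Hence $\bR_T^*\ge\epsilon/4$.

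For the upper bound, take $\epsilon=C\epsilon_T$ with $C$ large. We may assume that $\epsilon\le1$. Then $T\epsilon^2\ge C^2H(\epsilon)\log H(\epsilon)$. If $\epsilon\ge K^{-2/(d+1)}$, then $\log(4/\epsilon)\lesssim\log H(\epsilon)$, and Proposition~\ref{prop:con_up} with $\delta=\epsilon/4$ gives $\bR_T^*\le2\epsilon$. Otherwise $\log K\lesssim\log H(\epsilon)$, so that $\Gamma(\epsilon)\le T/(256\log K)$. Theorem~\ref{thm:regret} then gives $\bR_T^*\le\epsilon+30/\sqrt T\lesssim\epsilon$.

It remains to evaluate $\epsilon_T$. Write $H=H(\epsilon_T)$, and first let $2\le T\le K$. If $\epsilon_T=1$, then $T\le H\log H$, so $T/\log T\lesssim(\log K)^{d-1}$, in agreement with the stated formula. If $\epsilon_T<1$, then $T\epsilon_T^2=H\log H$ forces $\epsilon_T\ge K^{-2/(d+3)}$. Thus $H\asymp(\log K)^{d-1}\epsilon_T^{-(d-1)/2}$. Moreover $H\le T\le H^6$, so $\log H\asymp\log T$, and the first formula follows.

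Now let $T\ge K^{(d+3)/(d+1)}\log K$. Since $H\lesssim K^{(d-1)/(d+1)}$, we get $\epsilon_T\lesssim K^{-2/(d+1)}$. Then $H\asymp K^{(d-1)/(d+1)}$, which gives the second formula. \qed

\section{Supplementary discussion}\label{app:disc}

\subsection{The four univariate constraints}

Let $\epsilon\le\min(\tau,1-\tau)$. For unstructured or unimodal means, take $m$ constant equal to $\tau-\epsilon$. Then $m\in\cF_k^-$, and raising coordinate $k$ by $2\epsilon$ gives an element of $\cF_k^+$. Some arm has $w_k\le1/K$, so $K/(4\epsilon^2)\le\Gamma(\epsilon)\le K/(2\epsilon^2)$.

For monotone or concave means, the constant vectors $\tau$ and $\tau\pm\epsilon$ give $\Gamma(\epsilon)\ge1/(2\epsilon^2)$. For nondecreasing $m$, split the design equally between the last arm with $m_k<\tau$ and the first arm with $m_k\ge\tau$, when they exist. This gives $\Gamma(\epsilon)\le2/\epsilon^2$. For concave $m$, the arms with $m_k\ge\tau$ form an interval. Rule $(+)$ for its endpoints and rule $(-)$ on each side give $\Gamma(\epsilon)=O(1/\epsilon^2)$.

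\subsection{Proof of Proposition~\ref{prop:nonconvex}}

Let $b\ge1$. There are $n=2^b+1$ items, each made of $b$ code arms and one flag arm. Thus $K=n(b+1)$ and $b\le\log_2K$. A vector of $\cF$ gives each item a code in $\{\frac34,1\}^b$ in such a way that all $2^b$ codes are used. Exactly two items then share a code. Their flag arms have mean $1$, and the other flag arms have mean $0$.

Given $m$, round its code coordinates to the nearest point of $\{\frac34,1\}$. Two items $i,j$ receive the same rounded code. Let $w$ be uniform on their $2b$ code arms. Any $a\in\cF$ whose flagged pair is not $\{i,j\}$ disagrees with the rounding on one of these arms, so $\|a-m\|_w^2\ge1/(128b)$. For a flag arm $k$, one of the sets $\cF_k^\pm$ contains only such vectors. For a code arm, $\cF_k^-$ is empty. Hence $\Gamma(1/4)\le128b$.

Now draw $\mu$ uniformly from $\cF$, and let $T\le n/8$. Help the learner by revealing a whole item, without noise, whenever one of its arms is pulled. Until a flagged item is revealed, the codes seen form a uniform sample without replacement, whatever the flagged pair is. We can therefore couple the run with one that is independent of the pair and never sees a flag. The two runs agree unless the pair meets the at most $T$ items visited, which has probability at most $2T/n\le1/4$. The output of the independent run is correct with probability at most $1/\binom n2\le1/3$. The error probability is thus larger than $1/4$, and $T^*>n/8\ge K/(16\log_2K)$. \qed

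\subsection{Bounded rewards}

The upper bounds cover rewards in $[0,1]$, while the lower bounds were written for Gaussian arms. If all means lie in $[\alpha,1-\alpha]$, then \eqref{eq:change} holds for Bernoulli arms with $\frac12$ replaced by $\frac1{\alpha(1-\alpha)}$, and the lower bounds carry over with other constants. The instances in Proposition~\ref{prop:con_lo} have means bounded away from $0$ and $1$. So Theorem~\ref{thm:concave} also holds for rewards in $[0,1]$.

\subsection{Computational complexity}

The function $w\mapsto D_w(m,A)$ is an infimum of linear functions. The maximisation that defines $w(m)$ is therefore a concave problem on the simplex. One step of \forecast{} solves this problem, at most $2NK$ weighted least squares problems over convex sets, and one projection on $\conv\cF$. A full run of \alg{} thus solves $O(NK^2T^3)$ convex programs. It never enumerates classifications or a covering of $\cF$, and it does not need the value of $\Gamma(\epsilon)$.

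\end{document}
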